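# A Short Proof of the Decision Boundary Theorem for Learning from Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on adversarial examples with incorrect target labels can still classify clean data well. Kumano, Kera, and Yamasaki analyzed this effect for one-hidden-layer leaky ReLU networks and nearly orthogonal samples. Their main theorem writes the learned decision boundary as a term from the mislabeled samples plus a positive multiple of the clean boundary. The known proof uses directional convergence of homogeneous networks, a classification of KKT points, and a case analysis of the perturbed samples. We prove the theorem at full strength, for every admissible width and every initialization, directly from the gradient flow equation. The only tools are a differential inequality and diagonal dominance. We also show that the companion theorem, on agreement of the two classifiers under random target labels, is false as stated, and we prove a corrected version.

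## 1 Introduction

Ilyas et al. (2019) carried out the following experiment. Train a classifier, perturb each training sample toward a new target label, and train a second classifier on the perturbed samples with those labels. The second dataset looks mislabeled, yet the second classifier performs well on clean inputs. This procedure is called *learning from adversarial perturbations*.

Kumano et al. (2024a), cited below as [KKY], gave the first theoretical analysis. Their central result is a formula for the decision boundary of the second classifier [KKY, Theorem 4.1]. Its proof has three layers:

1. Gradient flow on a homogeneous network, once its loss is small, converges in direction to a KKT point of a margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020).
2. On nearly orthogonal data the loss does become small, and every KKT point has a linear boundary (Frei et al., 2023a).
3. The perturbed data remain nearly orthogonal. This is a five-part argument over three ranges of the sample size [KKY, Lemma C.1].

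In this study, we replace all three layers with a short elementary argument. Along the flow, the margins tend to infinity while staying within a bounded distance of each other. The margins are also, up to a bounded error, the image of the accumulated loss derivatives under a diagonally dominant matrix. Inverting this matrix gives the activation pattern, the convergence, and the limit. Our contributions are as follows:

- We prove the decision boundary theorem [KKY, Theorem 4.1], its extension to all sample sizes [KKY, Theorem C.2], and its noise version [KKY, Theorem 4.3]. We keep the original hypotheses and constants, and we invoke no implicit bias result.
- We give a counterexample to the consistent decision theorem for natural samples [KKY, Theorem 4.2], so that statement cannot be proved at full strength. We prove its conclusion under additional conditions, including approximate class balance.
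- For perturbations on noise, we obtain consistent decisions from the triangle inequality and Markov's inequality.

The complete proof of the main theorem consists of Appendix A, Section 4.1, and Appendix B.1.

## 2 Related Work

Sarussi et al. (2021) derived a linear boundary for leaky ReLU networks, assuming that neurons of the same sign eventually agree on the training data. Frei et al. (2023a) proved it for nearly orthogonal data, and Frei et al. (2023b) sharpened the bounds on the multipliers. The latter two works rely on the convergence theorem of Ji & Telgarsky (2020), whose proof uses Kurdyka–Łojasiewicz inequalities in o-minimal structures. Kumano et al. (2024b) studied learning from perturbations for wide networks in the lazy regime. That setting does not include the fixed-width, infinite-time limit considered here.

Our argument borrows from direct analyses of gradient descent. Bounding the differences between margins is the *loss ratio* method of Chatterji & Long (2021) and Frei et al. (2022; 2023a). The closest work is Kou et al. (2023). They expand the weights in the training samples, following Cao et al. (2022), and prove that margin differences are bounded and that activations stabilize. They require stronger orthogonality and a small random initialization, and they assume directional convergence when identifying the limit. Hashimoto (2026) proves directional convergence from a small initialization by reducing to the theorem of Soudry et al. (2018). Our matrix estimate is the classical one of Varah (1975). Frei et al. (2023a) use near orthogonality in a similar way to bound KKT multipliers.

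What we add is to apply that estimate to an identity that holds at every finite time, whatever the activations have been. This handles any initialization and gives the limit without a separate convergence theorem. It also removes the ratio of sample norms from the orthogonality condition, which makes the perturbed data easy to treat.

## 3 Preliminary

### 3.1 Settings

**Notations.** For a dataset $\{(x_n,y_n)\}_{n=1}^N\subset\mathbb R^d\times\{\pm1\}$, let $R_{\min}>0$ and $R_{\max}$ be the smallest and largest values of $\|x_n\|$. Let $p_{\max}:=\max_{n\ne k}|\langle x_n,x_k\rangle|$, taken to be zero if $N=1$, and let $\rho:=(N-1)p_{\max}$.

**Network.** Let $f(z;W):=\sum_{j=1}^m a_j\phi(\langle w_j,z\rangle)$, where $\phi(u):=\max(u,\gamma u)$ and $\gamma\in(0,1)$. Half of the fixed weights $a_j$ equal $1/\sqrt m$, and the rest equal $-1/\sqrt m$. Put
$$\alpha:=\frac{(1+\gamma)^2}{4},\qquad \beta:=\frac{(1-\gamma)^2}{4},\qquad \kappa:=\alpha+\beta=\frac{1+\gamma^2}{2}.$$

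**Training.** The margins are $M_n:=y_nf(x_n;W)$. The loss is $N^{-1}\sum_n\ell(M_n)$, with $\ell(u)=e^{-u}$ or $\ell(u)=\ln(1+e^{-u})$. Put $g:=-\ell'/N$.

**Setting 3.1 (Training).** The initialization $W(0)$ is arbitrary. The path $W(t)$, $t\ge0$, is locally absolutely continuous, and for almost every $t$,
$$\dot w_j=a_j\sum_n g(M_n)\,\sigma_{jn}\,y_nx_n. \tag{1}$$
Here $\sigma_{jn}(t)\in[\gamma,1]$ is measurable, equals $1$ if $\langle w_j,x_n\rangle>0$, and equals $\gamma$ if $\langle w_j,x_n\rangle<0$.

This is gradient flow with any choice of subgradient at zero. As in [KKY], we say that the *decision boundary is given by* $F$ if $W(t)$ converges in direction to some $W^*$ with $\operatorname{sgn}f(z;W^*)=\operatorname{sgn}F(z)$ for every $z$.

**Definition 3.2 (Learning from adversarial perturbations, after [KKY]).** A second network is trained under Setting 3.1 on $\{(\xi_n+\eta_n,y_n^{\rm adv})\}_{n=1}^{N^{\rm adv}}$. The perturbation $\eta_n$ attacks the first classifier with target $y_n^{\rm adv}\in\{\pm1\}$. There are two scenarios.

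- (a) *Natural samples:* $N^{\rm adv}=N$ and $\xi_n=x_n$.
- (b) *Uniform noises:* the $\xi_n=X_n$ are independent and uniform on $[-1,1]^d$, and the targets are random.

### 3.2 Decision Boundary of One-Hidden-Layer Neural Network

**Theorem 3.3 (Linear decision boundary).** *Suppose that*
$$\rho\le\gamma^3R_{\min}^2/3. \tag{2}$$
*Under Setting 3.1, the decision boundary is given by $f^{\rm bdy}(z):=\langle q,z\rangle$, where $q:=\sum_n\lambda_ny_nx_n$ and $\lambda$ is the unique solution of*
$$\sum_k(\alpha y_ny_k+\beta)\langle x_n,x_k\rangle\lambda_k=1\qquad(n=1,\dots,N). \tag{3}$$
*Moreover, $\lambda_n\in\big(\frac1{2R_{\max}^2},\frac3{2\gamma^2R_{\min}^2}\big)$, and*
$$\max\Big\{\big|\kappa\lambda_n\|x_n\|^2-1\big|,\ \big|\kappa y_n\langle q,x_n\rangle-1\big|\Big\}\le\rho\|\lambda\|_\infty<\tfrac12. \tag{4}$$

Frei et al. (2023a) obtained this boundary and this interval under the stronger condition $Np_{\max}\le\gamma^3R_{\min}^4/(3R_{\max}^2)$. Equation (3) says that all margins of the limit network equal one, so our $\lambda_n$ are the coefficients used in [KKY]. Appendix A proves the theorem from (1).

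## 4 Theoretical Results

### 4.1 Perturbation as Class Features

Assume (2). By (4),
$$\|q\|^2=\sum_n\lambda_n\,y_n\langle q,x_n\rangle\ge\frac{N}{4\kappa^2R_{\max}^2},\qquad |\langle q,x_n\rangle|\le\frac3{2\kappa}.$$
Hence the unit vector $\hat q:=q/\|q\|$ satisfies
$$|\langle x_n,\hat q\rangle|\le 3R_{\max}/\sqrt N. \tag{5}$$
The geometry-inspired perturbation of [KKY], with size $\epsilon>0$, is
$$\eta_n:=\epsilon\,y_n^{\rm adv}\,\hat q. \tag{6}$$
It is a weighted sum of all the training samples, and (5) limits its correlation with any one of them.

### 4.2 Learning from Adversarial Perturbations on Natural Samples

The proofs for this section are in Appendix B.

**Theorem 4.1 (Decision boundary on natural samples; [KKY, Theorems 4.1 and C.2]).** *Let*
$$C:=\frac{3R_{\max}^4+\gamma^3R_{\min}^4}{\gamma^2R_{\min}^3\sqrt{1-\gamma}},\qquad \delta:=\min\Big\{R_{\max},\frac C{\sqrt N}\Big\},$$
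$$L:=R_{\min}^2-2\min\{\delta,R_{\min}\}\epsilon+\epsilon^2,\qquad U:=R_{\max}^2+2\delta\epsilon+\epsilon^2,$$
*and suppose that*
$$\frac{\gamma^3L^2}{3NU}-2\delta\epsilon-\epsilon^2\ge p_{\max}. \tag{7}$$
*Then (2) holds. For any target labels, the network trained in scenario (a) with perturbations (6) has the decision boundary*
$$f^{\rm bdy}_{\rm adv}(z):=\underbrace{\frac{\sum_n\lambda_n^{\rm adv}y_n^{\rm adv}\langle\xi_n,z\rangle}{\sum_n\lambda_n^{\rm adv}}}_{T_1(z)}+\underbrace{\epsilon\,\frac{f^{\rm bdy}(z)}{\|q\|}}_{T_2(z)}, \tag{8}$$
*where $\xi_n=x_n$ and the $\lambda_n^{\rm adv}$ are the coefficients of Theorem 3.3 for the perturbed dataset.*

For $N>C^2/R_{\min}^2$, this is exactly [KKY, Theorem 4.1]. The other two positions of $C/\sqrt N$ relative to $R_{\min}$ and $R_{\max}$ give the remaining cases of [KKY, Theorem C.2].

**Random Label Learning.** We next ask when the two classifiers agree. For the rest of this section, we consider sequences of instances satisfying (7), with $\gamma$ fixed, $N,d\to\infty$, and $\|x_n\|,\|z\|=\Theta(\sqrt d)$. The targets are independent uniform signs, and $z$ does not depend on them. As in the proofs of [KKY], we take $\epsilon=\Theta(\sqrt{d/N})$, the largest order that (7) allows. Put
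$$b_n:=\lambda_n\langle x_n,z\rangle,\qquad \Lambda:=\sum_n\lambda_n,\qquad \bar y:=\frac1\Lambda\sum_n\lambda_ny_n,\qquad \zeta:=\frac{Np_{\max}}d .$$
Then $f^{\rm bdy}(z)=\sum_ny_nb_n$. We assume $b\ne0$, since otherwise both boundary functions vanish at $z$.

Suppose $|f^{\rm bdy}(z)|=\Theta(\|b\|_1)$. Then [KKY, Theorem 4.2] asserts that the decisions at $z$ agree with probability at least 99.99% in the limit, provided either of the following holds:

- (i) no $n$ has $|\langle x_n,z\rangle|=\Theta(d)$;
- (ii) the sum of those $|\langle x_n,z\rangle|$ that are not $\Theta(d)$ is not $O(d)$.

Its proof [KKY, Proposition C.8] treats the variables $\lambda_n^{\rm adv}y_n^{\rm adv}$ as independent and centered. However, $\lambda^{\rm adv}$ depends on the targets through (3), and the resulting bias in $T_1$ can be of the same order as $T_2$.

**Proposition 4.2 (Limiting behavior with random labels).** *Suppose $\|b\|_\infty=o(\|b\|_1)$. Let*
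$$\nu:=\epsilon^2\Lambda\Big(1-\frac\beta\kappa(1-\bar y^2)\Big)>0,\qquad \tau:=\frac{1-\alpha\nu}{1+\beta\nu}.$$
*Then, with $o_{\mathbb P}(1)$ denoting a term that tends to zero in probability,*
$$f^{\rm bdy}_{\rm adv}(z)=\frac{\beta\epsilon}{\kappa\|q\|}\Big[f^{\rm bdy}(z)-\tau\bar y\sum_nb_n+\big(O(\zeta)+o_{\mathbb P}(1)\big)\|b\|_1\Big]. \tag{9}$$

The term $\tau\bar y\sum_nb_n$ comes from class imbalance, and it can reverse the decision.

**Corollary 4.3 (Counterexample).** *For every $\gamma\in(0,1)$, there are exactly orthogonal datasets and inputs $z$ that satisfy all hypotheses of [KKY, Theorem 4.2], including both (i) and (ii), for which the decisions disagree with probability tending to one.*

**Corollary 4.4 (Consistent decision on natural samples).** *Suppose $\|b\|_\infty=o(\|b\|_1)$ and $|f^{\rm bdy}(z)|\ge c_1\|b\|_1$ for a constant $c_1>0$. There is $c_2>0$, depending only on $c_1$, $\gamma$, and the constants in the $\Theta$ assumptions, such that if $|\bar y|+\zeta\le c_2$, then the decisions at $z$ agree with probability tending to one.*

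Condition (ii), read as growth faster than $d$, implies $\|b\|_\infty=o(\|b\|_1)$, because $\lambda_n=\Theta(1/d)$ and $|\langle x_n,z\rangle|=O(d)$. Condition (i) cannot replace it, even when $\bar y=\zeta=0$ (Appendix B.2).

### 4.3 Learning from Adversarial Perturbations on Uniform Noises

The proofs for this section are in Appendix C. Let $C':=\ln(1000N^{\rm adv})$.

**Theorem 4.5 (Decision boundary on uniform noises; [KKY, Theorem 4.3]).** *Let the natural samples satisfy (2). Suppose that for all $n$ and all $k\neq n$,*
$$\Big|\|X_n\|^2-\frac d3\Big|\le\frac{\sqrt{C'd}}2,\qquad|\langle X_n,X_k\rangle|\le\sqrt{2C'd},\qquad|\langle X_n,\hat q\rangle|\le\sqrt{2C'}, \tag{10}$$
*and that*
$$\frac{\gamma^3(2d-3\sqrt{C'd}-12\sqrt{2C'}\epsilon+6\epsilon^2)^2}{18N^{\rm adv}(2d+3\sqrt{C'd}+12\sqrt{2C'}\epsilon+6\epsilon^2)}\ge\sqrt{2C'd}+2\sqrt{2C'}\epsilon+\epsilon^2. \tag{11}$$
*Then the decision boundary in scenario (b) with perturbations (6) is given by (8) with $\xi_n=X_n$.*

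In this scenario, a bound on $T_1$ that holds for all target labels suffices, so the dependence of $\lambda^{\rm adv}$ on the labels causes no difficulty.

**Corollary 4.6 (Consistent decision on uniform noises).** *Assume (2) and (11). Let $N\le N^{\rm adv}\to\infty$, $\|x_n\|,\|z\|=\Theta(\sqrt d)$, $|f^{\rm bdy}(z)|=\Omega(1)$, and $\epsilon=\Theta(\sqrt{d/N^{\rm adv}})$, with $z$ independent of the noises. Conditionally on (10), the decisions at $z$ agree with probability tending to one.*

This is the agreement conclusion of [KKY, Theorem 4.4], with the scales of $x_n$ and $\epsilon$ made explicit.

## 5 Conclusion and Limitation

The decision boundary theorems of [KKY] follow at full strength from bounded margin differences and diagonal dominance. Their consistent decision theorem for natural samples is false as stated. Corollary 4.4 restores it under extra hypotheses, which we do not claim are optimal. For noises, we do not claim the intermediate rate for $T_1$ in [KKY, Theorem 4.4], or the range $N>N^{\rm adv}$ of [KKY, Corollary 4.5]. All our results retain the assumptions of one hidden layer and nearly orthogonal samples.

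## A Proof of Theorem 3.3

Call a matrix $K$ *admissible* if $K_{nk}=H_{nk}\,y_ny_k\langle x_n,x_k\rangle$ with every $H_{nk}\in[\gamma^2,1]$. Symmetry is not required. Let $\theta:=\gamma/(3-\gamma)$, so that $\theta<\gamma/2$.

**Lemma A.1 (Diagonal dominance).** *Under (2), every admissible $K$ is invertible, and $\|K^{-1}\|_{\infty\to\infty}<3/(2\gamma^2R_{\min}^2)$. The vector $\lambda=K^{-1}\mathbf 1$ satisfies*
$$|K_{nn}\lambda_n-1|\le\rho\|\lambda\|_\infty\le\theta,\qquad\text{and hence}\qquad\lambda_n\|x_n\|^2>\tfrac12.$$

*Proof.* The diagonal entries of $K$ are at least $\gamma^2R_{\min}^2$. In each row, the other entries have total absolute value at most $\rho$. For any vector $v$, the row in which $|v_n|$ is largest therefore gives
$$\|Kv\|_\infty\ge(\gamma^2R_{\min}^2-\rho)\|v\|_\infty\ge\tfrac{3-\gamma}3\gamma^2R_{\min}^2\|v\|_\infty .$$
This bounds $K^{-1}$ and, with (2), gives $\rho\|\lambda\|_\infty\le\theta$. The remaining claims follow from row $n$ of $K\lambda=\mathbf 1$ and from $0<K_{nn}\le\|x_n\|^2$. ∎

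*Proof of Theorem 3.3.* Here $O(1)$ means bounded as $t\to\infty$. Let $M:=\min_nM_n$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. This justifies the chain rule at the kink of $\phi$. It also shows that, for almost every $t$, $\dot M=\dot M_n$ for every $n$ attaining the minimum.

**1. The margins grow together.** By (1), the vector $(\dot M_n)_n$ is the image of $(g(M_k))_k$ under the admissible matrix with $H_{nk}=\frac1m\sum_j\sigma_{jn}\sigma_{jk}$. Since $g$ is positive and decreasing, almost everywhere we have
$$\dot M\ge(\gamma^2R_{\min}^2-\rho)\,g(M),\qquad \dot M_n\le R_{\max}^2\,g(M_n)+\rho\,g(M).$$
The first inequality forces $M$ to increase to infinity. Both losses satisfy $g(u+s)\le2e^{-s}g(u)$ for $u,s\ge0$. Thus, once $M\ge0$,
$$\frac{d}{dt}(M_n-M)\le\Big(2R_{\max}^2e^{-(M_n-M)}-\tfrac13\gamma^2R_{\min}^2\Big)g(M).$$
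The right side is negative whenever $M_n-M$ exceeds a fixed constant. Hence $M_n=M+O(1)$.

**2. The activations stabilize.** For $t>0$, put
$$I_n:=\int_0^tg(M_n),\qquad \bar\sigma_{jn}:=\frac1{I_n}\int_0^t\sigma_{jn}\,g(M_n)\in[\gamma,1].$$
Integrating (1) gives
$$w_j(t)=w_j(0)+a_j\sum_k\bar\sigma_{jk}I_k\,y_kx_k. \tag{A1}$$
Substitute this into $M_n=y_n\sum_ja_j\sigma_{jn}\langle w_j,x_n\rangle$. By Step 1,
$$K(t)\,I=M\mathbf 1+O(1),$$
where $K(t)$ is the admissible matrix with $H_{nk}=\frac1m\sum_j\sigma_{jn}\bar\sigma_{jk}$. Lemma A.1 yields $I=M\lambda(t)+O(1)$, where $\lambda(t):=K(t)^{-1}\mathbf 1$. In particular, every $I_n$ tends to infinity. By (A1) and the same lemma,
$$\frac{y_n\langle w_j,x_n\rangle}{a_j}\ge\gamma\|x_n\|^2I_n-\rho\|I\|_\infty-O(1)\ge\Big(\frac\gamma2-\theta\Big)M-O(1)\to\infty.$$
So for all large $t$ we have $\sigma_{jn}=\sigma^*_{jn}$, where $\sigma^*_{jn}:=1$ if $a_jy_n>0$ and $\sigma^*_{jn}:=\gamma$ otherwise.

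**3. The limit.** Since $I_n\to\infty$, the averages $\bar\sigma_{jn}$ also tend to $\sigma^*_{jn}$. Therefore $H_{nk}$ tends to $\kappa=\alpha+\beta$ if $y_n=y_k$, and to $\gamma=\alpha-\beta$ otherwise. Thus $K(t)$ tends to the matrix of (3), which is admissible, and $\lambda(t)\to\lambda$. By (A1),
$$w_j/M\to a_j\sum_n\sigma^*_{jn}\lambda_ny_nx_n.$$
This limit is one vector $v$ for all positive neurons and one vector $u$ for all negative neurons, and $v-u=(1+\gamma)q/\sqrt m$. The limit network is
$$\tfrac{\sqrt m}2\big(\phi(\langle v,z\rangle)-\phi(\langle u,z\rangle)\big).$$
Its margins are $\lim M_n/M=1$, so it is nonzero. Because $\phi$ is strictly increasing, its sign is that of $\langle q,z\rangle$.

Lemma A.1 gives the interval for $\lambda_n$ and the first estimate in (4). Finally, (3) gives
$$\kappa y_n\langle q,x_n\rangle-1=\beta\sum_{k\ne n}(y_ny_k-1)\langle x_n,x_k\rangle\lambda_k,$$
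and the second estimate in (4) follows from $2\beta<1$. ∎

## B Proofs of Theorems in Section 4.2

### B.1 Decision Boundary

**Lemma B.1 (Perturbed samples).** *Suppose $\|\xi_n\|^2\ge r$, $|\langle\xi_n,\hat q\rangle|\le\delta$, and $|\langle\xi_n,\xi_k\rangle|\le p$ for $k\ne n$, where $p\ge0$. Put $P:=p+2\delta\epsilon+\epsilon^2$. If*
$$N^{\rm adv}P\le\gamma^3(r+\epsilon^2)/3, \tag{A2}$$
*then the samples $x_n^{\rm adv}:=\xi_n+\epsilon y_n^{\rm adv}\hat q$ satisfy (2), and training on them gives the boundary (8).*

*Proof.* Expanding the inner products gives $|\langle x_n^{\rm adv},x_k^{\rm adv}\rangle|\le P$ for $k\ne n$, and $\|x_n^{\rm adv}\|^2\ge r+\epsilon^2-P$. By (A2), $\gamma^3\|x_n^{\rm adv}\|^2/3>(N^{\rm adv}-1)P$, so (2) holds. By Theorem 3.3, the boundary is given by
$$\sum_n\lambda_n^{\rm adv}y_n^{\rm adv}\langle x_n^{\rm adv},z\rangle=\sum_n\lambda_n^{\rm adv}y_n^{\rm adv}\langle\xi_n,z\rangle+\epsilon\langle\hat q,z\rangle\sum_n\lambda_n^{\rm adv}.$$
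Divide by $\sum_n\lambda_n^{\rm adv}>0$. ∎

*Proof of Theorem 4.1.* We have $0\le L\le R_{\min}^2+\epsilon^2\le U$. Hence (7) implies (A2) with $r=R_{\min}^2$ and $p=p_{\max}$. It follows that $Np_{\max}\le NP-\epsilon^2\le\gamma^3R_{\min}^2/3$, so the natural samples satisfy (2). Since $C\ge3R_{\max}$, inequality (5) and the Cauchy–Schwarz inequality give $|\langle x_n,\hat q\rangle|\le\delta$. Apply Lemma B.1. ∎

### B.2 Limiting Behavior with Random Labels

*Proof of Proposition 4.2.* Put
$$s_n:=y_n^{\rm adv},\qquad h_n:=\lambda_n^{\rm adv}/\lambda_n,\qquad c:=\epsilon\Lambda/(\kappa\|q\|).$$
A bar denotes an average with weights $\lambda_n/\Lambda$; for example, $\overline{hs}=\sum_n\lambda_nh_ns_n/\Lambda$. We write $\approx$ for equality up to $O(\zeta)+o_{\mathbb P}(1)$, uniformly in $n$.

Since $\epsilon=o(\sqrt d)$, Theorem 3.3 gives $\lambda_n,\lambda_n^{\rm adv}=\Theta(1/d)$ and $\|q\|^2=\Theta(N/d)$. Thus $h_n$, $c$, and $\epsilon^2\Lambda$ are $\Theta(1)$, uniformly over the targets. Also $\rho\|\lambda\|_\infty=O(\zeta)$, so (4) gives
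$$\kappa\lambda_n\|x_n\|^2\approx1,\qquad\epsilon\Lambda\langle x_n,\hat q\rangle\approx cy_n,\qquad\kappa\|q\|^2/\Lambda\approx1 .$$
The last relation implies $c^2\approx\epsilon^2\Lambda/\kappa$.

Row $n$ of (3) for the perturbed data now reads
$$h_n+\frac1\Lambda\sum_k\lambda_kh_k(\alpha s_ns_k+\beta)\big(cs_ny_k+cs_ky_n+\epsilon^2\Lambda s_ns_k\big)\approx1 .$$
Expanding the product, we obtain
$$h_n\approx A-\beta c\,\overline{hs}\,y_n-s_n\big(B+\alpha c\bar h\,y_n\big), \tag{A3}$$
where
$$A:=1-\alpha c\,\overline{hsy}-\alpha\epsilon^2\Lambda\bar h,\qquad B:=\beta c\,\overline{hy}+\beta\epsilon^2\Lambda\,\overline{hs}.$$
The coefficients in (A3) are random, but they are bounded and do not depend on $n$.

The four sums
$$\bar s,\qquad\overline{sy},\qquad\sum_ns_nb_n/\|b\|_1,\qquad\sum_ns_ny_nb_n/\|b\|_1$$
are linear in $s$ with deterministic coefficients. Their variances are $O(1/N)$ or at most $\|b\|_\infty/\|b\|_1$. By Chebyshev's inequality, all four are $o_{\mathbb P}(1)$. Substituting (A3) into (8) and using $\kappa-\alpha=\beta$ therefore gives
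$$\frac{\Lambda\bar h\,f^{\rm bdy}_{\rm adv}(z)}{\|b\|_1}=\sum_n\big(h_ns_n+\kappa c\bar hy_n\big)\frac{b_n}{\|b\|_1}\approx\sum_n\big(\beta c\bar hy_n-B\big)\frac{b_n}{\|b\|_1}. \tag{A4}$$

It remains to find $B$. Averaging (A3) against $s_n$, and then against $y_n-\bar y$, gives
$$\overline{hs}\approx-B-\alpha c\bar h\bar y,\qquad\overline{hy}\approx\bar h\bar y-\beta c(1-\bar y^2)\,\overline{hs}.$$
Insert these into the definition of $B$:
$$B\approx\beta c\bar h\bar y+\beta\nu\,\overline{hs}\approx\beta c\bar h\bar y-\beta\nu\big(B+\alpha c\bar h\bar y\big).$$
Hence $B\approx\beta c\bar h\,\tau\bar y$. Dividing (A4) by $\beta c\bar h=\Theta(1)$ proves (9). ∎

*Proof of Corollary 4.3.* Let $N$ be a multiple of four and let $d>N$. Take orthogonal samples of norm $\sqrt d$, of which $3N/4$ have label $+1$. Then $\lambda_n=1/(\kappa d)$, $\bar y=1/2$, and $\zeta=0$. Also $C=C_\gamma\sqrt d$, where $C_\gamma$ depends only on $\gamma$.

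Fix $\epsilon_0>0$ with $2C_\gamma\epsilon_0+\epsilon_0^2<\gamma^3/3$, and let $\epsilon:=\epsilon_0\sqrt{d/N}$. Since $L/d$ and $U/d$ tend to one, both (7) and $N>C^2/R_{\min}^2$ hold for large $N$. Moreover, $1-\tau\le\kappa\nu\le\epsilon_0^2<1/3$. Take
$$z:=\frac1{\sqrt N}\Big(\sum_{y_n=1}x_n+2\sum_{y_n=-1}x_n\Big).$$
Then $\|z\|^2=7d/4$, and every $\langle x_n,z\rangle$ equals $d/\sqrt N$ or $2d/\sqrt N$. Thus (i) and (ii) hold. All $b_n$ are positive, and $f^{\rm bdy}(z)=\|b\|_1/5>0$. However, the bracket in (9) equals
$$\Big(\frac15-\frac\tau2+o_{\mathbb P}(1)\Big)\|b\|_1\le\Big(-\frac2{15}+o_{\mathbb P}(1)\Big)\|b\|_1 ,$$
which is negative with probability tending to one. ∎

*Proof of Corollary 4.4.* Since $\tau=O(1)$, the bracket in (9) differs from $f^{\rm bdy}(z)$ by at most $\big(O(|\bar y|+\zeta)+o_{\mathbb P}(1)\big)\|b\|_1$. For small $c_2$, this is less than $c_1\|b\|_1$ with probability tending to one. ∎

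**Condition (i) Is Insufficient for Balanced Classes.** Keep the samples and $\epsilon$ from the proof of Corollary 4.3, but use balanced labels. Let $z:=x_1/N+z_\perp$, where $z_\perp$ has norm $\sqrt d$ and is orthogonal to all samples. Then (i) holds and $|f^{\rm bdy}(z)|=\|b\|_1$. The decisions at $z$ equal those at $x_1$.

The interval for $\lambda_n^{\rm adv}$ gives $|T_1(x_1)|\ge(\gamma^2/3-o(1))\,d/N$, whereas $|T_2(x_1)|\le\delta\epsilon<\gamma^3d/(6N)$. For large $N$, the second classifier therefore outputs $y_1^{\rm adv}$, and the decisions agree with probability exactly $1/2$.

## C Proofs of Theorems in Section 4.3

*Proof of Theorem 4.5.* In Lemma B.1, take $r=d/3-\sqrt{C'd}/2$, $p=\sqrt{2C'd}$, and $\delta=\sqrt{2C'}$. Put
$$L':=r-2\delta\epsilon+\epsilon^2,\qquad U':=d/3+\sqrt{C'd}/2+2\delta\epsilon+\epsilon^2.$$
Inequality (11) reads $3N^{\rm adv}P\le\gamma^3L'^2/U'$. Since $|L'|\le U'$, we get $3N^{\rm adv}P\le\gamma^3|L'|$. As $-L'<P$, this forces $L'>0$. Now $L'\le r+\epsilon^2$ gives (A2). ∎

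*Proof of Corollary 4.6.* Inequality (A2) gives $3N^{\rm adv}\sqrt{2C'd}\le d/3$. Hence $d/N^{\rm adv}=\Omega(\sqrt{C'd})$ and $C'=o(d)$.

We first check that conditioning on (10) costs only a constant factor. The variables $\|X_n\|^2$ and $\langle X_n,X_k\rangle$ have variances $4d/45$ and $d/9$. By Bernstein's inequality, a single instance of the first or second bound in (10) fails with probability at most $2e^{-(45/32-o(1))C'}$ or $2e^{-(9-o(1))C'}$, respectively. By Hoeffding's inequality, an instance of the third fails with probability at most $2e^{-C'}$. A union bound shows that (10) has probability at least $0.998-o(1)$.

On (10), every perturbed sample has norm $\Theta(\sqrt d)$, so $\lambda_n^{\rm adv}=\Theta(1/d)$. Also $\|q\|^2=\Theta(N/d)$ by (4). Therefore
$$|T_1(z)|=O\Big(\frac1{N^{\rm adv}}\sum_n|\langle X_n,z\rangle|\Big),\qquad|T_2(z)|=\Omega\Big(\frac d{\sqrt{NN^{\rm adv}}}\Big)=\Omega(\sqrt{C'd}).$$
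The average in the first bound has expectation at most $\|z\|=O(\sqrt d)$. By Markov's inequality, the conditional probability that $|T_1(z)|\ge|T_2(z)|$ is $O(1/\sqrt{C'})$, which tends to zero. ∎
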